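\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\recc}{recc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\epi}{epi}

\title{Every Convex Vector Optimization Problem Is Tractable in Relative Error: Sharp Bounds for Polyhedral Approximations}
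\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The upper image of a convex vector optimization problem (CVOP) need not lie within finite Hausdorff distance of any polyhedron. We let the admissible error be a nondecreasing function $\tau(r)$ of the distance $r$ from a feasible reference value. For every $\tau$, every number $q\ge2$ of objectives and every closed, pointed, solid ordering cone, we determine the worst-case size of polyhedral inner and outer approximations, up to constants depending on $q$ and the cone. All CVOPs can be approximated if and only if $\inf_r\tau(r)/r>0$. For the relative error $\tau(r)=\epsilon r$, the worst-case size has order $\epsilon^{-q/2}$, whereas the classical order for convex bodies is $\epsilon^{-(q-1)/2}$. It is attained by a single problem-independent list of norm-augmented weighted sum scalarizations, given a solver that returns a primal-dual solution or a suitable recession direction. For general $\tau$, a randomized bisection method with such an exact solver attains the worst-case order in expectation. On each fixed semialgebraic problem, it reaches relative error $\epsilon$ with $O(\epsilon^{-(q-1)/2})$ scalarizations in expectation.

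\medskip\noindent
{\bf Keywords:} Vector optimization, unbounded convex sets, polyhedral approximation, relative error, conic scalarization.

\medskip\noindent
{\bf MSC 2020 Classification:} 90C29, 90C25, 52A27
\end{abstract}

\section{Introduction}\label{sect:intro}

In a convex vector optimization problem (CVOP), one minimizes an $\R^q$-valued convex function with respect to an ordering cone. The Pareto frontier lies on the boundary of an unbounded closed convex set, the \emph{upper image}, and a common way to solve the problem is to enclose this set between two polyhedra~\cite{LRU}. If the feasible region is compact, Hausdorff error $\epsilon$ can be reached with $O(\epsilon^{-(q-1)/2})$ cuts~\cite{AUU}. This is the optimal order for convex bodies found by Dudley~\cite{Dudley} and by Bronshtein and Ivanov~\cite{BI}.

Ulus~\cite{Ulus} asked which problems remain \emph{tractable} in this sense without compactness. She showed that the upper image has to be \emph{self-bounded}, that is, contained in a translate of its recession cone. Its recession cone also has to be polyhedral, see Ney and Robinson~\cite{NR}. Already the minimization of $(x,e^{-x})$ over the real line is intractable.

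Two weaker solution concepts have been developed since. The $(\epsilon,\delta)$-approximations of D\"orfler~\cite{Dorfler} and of Wagner et al.~\cite{Wagner} allow an error $\delta$ in the recession cone. Their error on a ball grows linearly with the radius, but the estimate involves the spread of the vertices of the approximation \cite[Proposition~4.6]{Dorfler}, and the number of vertices is not estimated. The homogeneous $\delta$-approximations of D\"orfler and L\"ohne~\cite{DL} exist for all CVOPs, as shown by D\"orfler, K\"ohler and L\"ohne~\cite{DKL}. Their sharp error bound at distance $r$ from the origin is $\delta(1+r^2)/(\sqrt{1-\delta^2}-\delta r)$, and it ceases to apply when $r$ reaches about $1/\delta$ \cite[Theorem~3.5]{DKL}.

The question behind these works is which error guarantees can be given along the whole frontier of an arbitrary CVOP, and at what cost. We answer it for all guarantees of the following form: at distance $r$ from a feasible reference value, the gap between the inner and the outer approximation is at most $\tau(r)$, where $\tau$ is nondecreasing.

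The central case is the relative error $\tau(r)=\epsilon r$. We show that every CVOP has such an approximation with at most $(\kappa/\epsilon)^{q/2}$ generators and halfspaces, where $\kappa$ is an absolute constant (Theorem~\ref{thm:relative}). The guarantee holds at all scales at once, and no parameter of the problem enters the bound. The exponent $q/2$ is optimal. Thus, in the worst case, unboundedness costs as much as one additional objective. The approximation comes from a list of scalar problems that is fixed in advance. It requires no boundedness test, no prior computation of the recession cone and no vertex enumeration. We only assume a solver that returns either a primal-dual solution or a recession direction along which the scalar objective does not increase.

For general $\tau$, we give an explicit number $\Lambda(\tau)$ that describes the worst-case size up to constants depending on $q$ and the ordering cone, and a randomized algorithm that solves $O(\Lambda(\tau))$ scalar problems in expectation (Theorem~\ref{thm:general}). The classical order for convex bodies and the existence of intractable problems are two special cases of this formula. Finally, on a fixed semialgebraic problem the same algorithm reaches relative error $\epsilon$ at the classical rate, even if the problem is not self-bounded (Theorem~\ref{thm:fixed}).

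Three ingredients have earlier sources. A weighted sum plus a norm is the conic scalarization of Gasimov~\cite{Gasimov} and Kasimbeyli~\cite{Kasimbeyli}, introduced to handle nonconvex problems. Nets of mesh $\sqrt\epsilon$ on an auxiliary sphere come from~\cite{BI,Dudley}. Our bisection along a line is a variant of the sandwich algorithm for univariate convex functions, see~\cite{Rote}. To our knowledge, the problem-independent bounds, the exponent $q/2$ and the formula for $\Lambda(\tau)$ are new.

Section~\ref{sect:prelim} fixes the notation. Section~\ref{sect:sets} contains the geometric results behind the upper and lower bounds. The main theorems are proved in Section~\ref{sect:cvop}, and Section~\ref{sect:concl} concludes.

\section{Preliminaries}\label{sect:prelim}

Throughout, $q\ge2$, $\norm{\cdot}$ is the Euclidean norm and $\dist(y,A)=\inf_{a\in A}\norm{y-a}$. We write $\cl A$, $\conv A$ and $\recc A$ for the closure, convex hull and recession cone of $A$. The set of nonnegative combinations of elements of $D$ is $\cone D$, with $\cone\emptyset=\{0\}$, and $C^+$ is the positive dual cone of $C$. If $A$ is closed and convex and $0\in A$, then $d\in\recc A$ if and only if $\cone\{d\}\subseteq A$, and $A$ is compact if and only if $\recc A=\{0\}$ \cite[Theorems~8.3 and~8.4]{Rock}. The notation $a\lesssim b$ means $a\le cb$ with $c$ depending only on $q$.

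A subset $Z$ of a set $S$ is a \emph{$\rho$-net} of $S$ if $\dist(s,Z)\le\rho$ for all $s\in S$. It is \emph{$\rho$-separated} if its points have mutual distances at least $\rho$. For a unit vector $e\in\R^q$, let
$$S_e:=\{z\in\R^q\mid e^Tz=0,\ \norm z=2\}.$$

\begin{lemma}\label{lem:nets}
Let $\delta,\rho\in(0,1]$.
\begin{enumerate}[(a)]
\item The unit sphere of $\R^q$ has a $\frac1{10}$-net $E$ with $|E|\le21^q$.
\item $S_e$ has a $\frac{\sqrt\delta}{13}$-net with at most $2(q-1)(53/\sqrt\delta)^{q-2}$ points.
\item The unit sphere of $\R^{q-1}$ has a $\rho$-separated subset with at least $\rho^{-(q-2)}$ points.
\end{enumerate}
\end{lemma}
\begin{proof}
A maximal $\rho$-separated set is a $\rho$-net, and the open balls of radius $\rho/2$ around its points are disjoint. Comparing volumes gives (a). For $S_e$ the balls, taken in $e^\perp$, lie between the spheres of radii $2\pm\rho/2$. Their number is therefore at most $(4/\rho+1)^{q-1}-(4/\rho-1)^{q-1}\le2(q-1)(1+4/\rho)^{q-2}$, which gives (b). Part (c) is trivial for $q=2$. For $q\ge3$, the orthogonal projection of a $\rho$-net of the sphere to $\R^{q-2}$ is a $\rho$-net of the unit ball, so it has at least $\rho^{-(q-2)}$ points.
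\end{proof}

The net $E$ is fixed from now on.

\section{On Unbounded Convex Sets}\label{sect:sets}

In this section, $A\subseteq\R^q$ is closed and convex and contains the origin, which serves as the reference point.

\begin{definition}\label{defn:approx}
A \emph{tolerance profile} is a nondecreasing function $\tau:(0,\infty)\to(0,\infty]$. A \emph{$\tau$-approximation} of $A$ is a pair of polyhedra with $0\in A^\inn\subseteq A\subseteq A^\out$ and
$$\dist(y,A^\inn)\le\tau(\norm y)\qquad\text{for all }y\in A^\out\setminus\{0\}.$$
It has \emph{size at most $N$} if $A^\inn=\conv(\{0\}\cup Y)+\cone D$ with $|Y|+|D|\le N$, and $A^\out$ is an intersection of at most $N$ closed halfspaces.
\end{definition}

We access $A$ by minimizing the functions
$$\varphi_w(y):=w^Ty+\norm y,\qquad w\in\R^q.$$

\begin{definition}\label{defn:answer}
An \emph{answer} at $w$ is one of the following.
\begin{itemize}
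\item A \emph{point answer} is a pair $(y^w,v^w)$ with $y^w\in A$, $\norm{v^w-w}\le1$ and
$$A\subseteq H^w:=\{y\in\R^q\mid (v^w)^Ty\ge\varphi_w(y^w)\}.$$
\item A \emph{direction answer} is a vector $d^w\in\recc A\setminus\{0\}$ with $\varphi_w(d^w)\le0$.
\end{itemize}
\end{definition}

A point answer is a minimizer of $\varphi_w$ on $A$ together with a dual certificate. Indeed, $\varphi_w(y)\ge(v^w)^Ty$ for all $y$, so
\begin{equation}\label{eq:cert}
\varphi_w(y)\ge\varphi_w(y^w)\qquad\text{for all }y\in H^w.
\end{equation}

\begin{lemma}
There is an answer at every $w\in\R^q$.
\end{lemma}
\begin{proof}
Suppose there is no direction answer. Then the closed convex set $\{y\in A\mid\varphi_w(y)\le0\}$ contains $0$ but no ray from $0$, so it is compact. Hence $\varphi_w$ has a minimizer $y^w$ on $A$. By the optimality condition \cite[Theorem~27.4]{Rock}, there is a subgradient $v^w$ of $\varphi_w$ at $y^w$ with $(v^w)^T(y-y^w)\ge0$ on $A$. Every such subgradient satisfies $\norm{v^w-w}\le1$ and $(v^w)^Ty^w=\varphi_w(y^w)$.
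\end{proof}

If several answers exist, any of them may be used. Finitely many answers \emph{generate} the polyhedra
\begin{equation}\label{eq:generate}
A^\inn:=\conv(\{0\}\cup\{y^w\})+\cone\{d^w\}\ \subseteq\ A\ \subseteq\ A^\out:=\bigcap H^w,
\end{equation}
where $y^w$ and $H^w$ range over the point answers and $d^w$ over the direction answers.

The next lemma is the basis of all upper bounds. It shows that a relative gap $\delta$, at whatever scale it occurs, is detected by a whole segment of weights on one of $O(\delta^{-(q-2)/2})$ prescribed lines.

\begin{lemma}\label{lem:key}
Let $\delta\in(0,1]$, and for each $e\in E$ let $Z_e$ be a $\frac{\sqrt\delta}{13}$-net of $S_e$. Let $B\subseteq\R^q$ be nonempty, closed and convex, and let $y\ne0$ satisfy $\dist(y,B)\ge\delta\norm y$. Then there are $e\in E$ with $e^Ty\ge\norm y/2$, a point $z\in Z_e$ and a closed interval $J\subseteq[-8,8]$ of length at least $\delta/16$ such that every $w=z-te$ with $t\in J$ satisfies
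\begin{align}
\varphi_w(b)&\ge\varphi_w(y)+\tfrac\delta2\norm y&&\text{for all }b\in B,\label{eq:gap}\\
\varphi_w(d)&>0&&\text{for all }d\in\recc B\setminus\{0\}.\label{eq:nodir}
\end{align}
\end{lemma}
\begin{proof}
Let $u=y/\norm y$. Projecting $y$ onto $B$ gives a unit vector $\nu$ with $\nu^T(b-y)\ge\delta\norm y$ for all $b\in B$. In particular, $\nu^Td\ge0$ for $d\in\recc B$.

In a plane containing $u$ and $\nu$, take the two orthonormal vectors that make the angle $\pi/4$ with $u$. One of them, say $e'$, satisfies $|\nu^Te'|\le1/\sqrt2$. Choose $e\in E$ with $\norm{e-e'}\le1/10$. Then $e^Tu\ge1/2$ and $|\nu^Te|\le\sqrt3/2$. Hence $\norm{\Pi\nu}\ge1/2$, where $\Pi$ is the orthogonal projection onto $e^\perp$.

The number $\norm{\Pi(s\nu-u)}$ is at most $2$ for $s=1$ and at least $2$ for $s=6$. So there is $s\in[1,6]$ with
$$s\nu-u=z_0-t_0e,\qquad z_0\in S_e,\quad|t_0|\le7.$$
Choose $z\in Z_e$ with $\norm{z-z_0}\le\rho:=\sqrt\delta/13$, and put
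$$p(t):=z-z_0-(t-t_0)e,\qquad\alpha(t):=u^Tp(t),\qquad J:=\{t\in\R\mid\delta/16\le\alpha(t)\le\delta/8\}.$$
The affine function $\alpha$ has slope in $[-1,-1/2]$. Thus $J$ has length at least $\delta/16$, and each $t\in J$ satisfies $|t-t_0|\le2(\rho+\alpha(t))<1$. In particular, $J\subseteq[-8,8]$.

Fix $t\in J$, and write $p=p(t)$, $\alpha=\alpha(t)$ and $w=z-te=s\nu-u+p$. Since $9\rho^2<\delta/16\le\alpha$ and $8\alpha\le1$,
$$\norm p^2\le\rho^2+4(\rho+\alpha)^2\le9\rho^2+8\alpha^2<2\alpha.$$
Therefore $\norm{w-s\nu}^2=1-2\alpha+\norm p^2<1$. It follows that $\varphi_w(a)\ge s\nu^Ta$ for all $a\in\R^q$, with strict inequality for $a\ne0$. This proves~\eqref{eq:nodir}. Moreover, $\varphi_w(y)=s\nu^Ty+\alpha\norm y$. For $b\in B$ we obtain
$$\varphi_w(b)\ge s\nu^Tb\ge s\nu^Ty+\delta\norm y=\varphi_w(y)+(\delta-\alpha)\norm y,$$
which proves~\eqref{eq:gap}.
\end{proof}

We now construct sets that are hard to approximate. They are close to circular cones whose opening narrows slightly at each of many scales. Write $y=(\xi,y_q)\in\R^{q-1}\times\R$. Fix $\lambda\in(0,1]$ and put
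$$\gamma:=6144/\lambda.$$
Let $\beta=(\beta_k)_{k\in\Z}$ be nonnegative with $\sum_k\beta_k\le1$, and let $a_k=2^{k-3}$. Define $\psi:[0,\infty)\to\R$ by $\psi(0)=0$ and
$$\psi'(r)=1+\sum_{k\in\Z}\frac{\beta_k}{a_k}\,\mathrm{length}\big([0,r]\cap[a_k,2a_k]\big).$$
Then $\psi'$ is continuous and nondecreasing, $1\le\psi'\le2$, and $\psi''=\beta_k/a_k$ on $(a_k,2a_k)$. The set
$$A_\beta:=\{(\xi,y_q)\mid y_q\ge\lambda\psi(\norm\xi)\}$$
is closed and convex and contains $0$.

\begin{proposition}\label{prop:lower}
Let $\tau$ be a tolerance profile. Let $K\subseteq\Z$ and $\delta_k>0$ satisfy
$$\tau(2^k)\le2^{k+2}\delta_k\quad\text{and}\quad\beta_k\ge\gamma\delta_k\qquad\text{for all }k\in K,$$
and put
$$N:=\frac12\sum_{k\in K}(\gamma\delta_k)^{-(q-1)/2}\beta_k^{1/2}.$$
Let $\emptyset\ne I\subseteq A_\beta\subseteq O$ satisfy $\dist(y,I)\le\tau(\norm y)$ for all $y\in O\setminus\{0\}$.
\begin{enumerate}[(a)]
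\item If $I\subseteq\conv(\{0\}\cup Y)+\recc A_\beta$ for a finite set $Y\subseteq A_\beta$, then $|Y|\ge N$.
\item If $O$ is an intersection of finitely many closed halfspaces, then their number is at least $N$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $k\in K$ and put
$$a=a_k,\qquad\theta=\frac{\gamma\delta_k}{64},\qquad\eta=2^{k+2}\delta_k,\qquad\Delta=a\sqrt{2\theta/\beta_k}.$$
Then $3\eta=\lambda\theta a$, $\theta\le\beta_k/64\le1/64$ and $\Delta<a/4$. Choose at least $a/(6\Delta)$ radii $r\in[5a/4,7a/4]$ that are $3\Delta$-separated. By Lemma~\ref{lem:nets}(c), choose at least $(18\theta)^{-(q-2)/2}$ unit vectors $u\in\R^{q-1}$ that are $3\sqrt{2\theta}$-separated. To each pair $(r,u)$ assign the \emph{cell}
$$\{r'u'\mid|r'-r|\le\Delta,\ \norm{u'}=1,\ \norm{u'-u}\le\sqrt{2\theta}\}.$$
There are at least $\frac12(18\theta)^{-(q-1)/2}\beta_k^{1/2}$ cells, and $18\theta\le\gamma\delta_k$. The cells are disjoint and lie in the shell $a<\norm\xi<2a$. So all $k\in K$ together give at least $N$ disjoint cells. We show that each cell needs its own point of $Y$ and its own halfspace.

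Fix a cell, and let $y=(ru,\lambda\psi(r))$ and $y^-=y-(0,3\eta)$. Both points are nonzero and have norm at most $8a=2^k$, so the tolerance at both is at most $\eta$.

(a) The affine function $\ell(\xi',y_q')=y_q'-\lambda\psi(r)-\lambda\psi'(r)(u^T\xi'-r)$ is nonnegative on $A_\beta$, vanishes at $y$ and is $\sqrt5$-Lipschitz. Hence $\inf_I\ell\le3\eta$. Its linear part is nonnegative on $\recc A_\beta$, so some point of $\{0\}\cup Y$ satisfies $\ell\le3\eta$. Write the first component of this point as $r'u'$ with $r'\ge0$ and $\norm{u'}=1$. Then
$$\big[\psi(r')-\psi(r)-\psi'(r)(r'-r)\big]+\psi'(r)\,r'(1-u^Tu')\le\theta a,$$
and both summands are nonnegative. The bracket is convex in $r'$ and equals $\beta_k(r'-r)^2/(2a)$ for $|r'-r|\le a/4$. Therefore $|r'-r|\le\Delta$. In particular $r'\ge a$, and the second summand gives $\norm{u-u'}^2=2(1-u^Tu')\le2\theta$. So the point belongs to $Y$, and its first component lies in the cell.

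(b) The function $y_q-\lambda\psi(\norm\xi)$ is $\sqrt5$-Lipschitz, so $\dist(y^-,A_\beta)\ge3\eta/\sqrt5>\eta$. Thus $y^-\notin O$, and one of the halfspaces excludes $y^-$. Since this halfspace contains $y$, it has the form
$$\{(\xi,y_q)\mid y_q\ge\lambda(s\,(u')^T\xi-b)\},\qquad s\ge0,\quad\norm{u'}=1.$$
As it contains $A_\beta$, we have $b\ge sr'-\psi(r')$ for all $r'\ge0$. As it excludes $y^-$,
$$\big[\psi(r)-sr+b\big]+sr(1-u^Tu')\le\theta a.$$
Again both summands are nonnegative. Taking $r'=r\pm\Delta$ shows that the bracket is at least $|s-\psi'(r)|\Delta-\theta a$. Hence
$$|s-\psi'(r)|\le2\theta a/\Delta=\beta_k\Delta/a.$$
So $s=\psi'(r')$ for some $r'$ with $|r'-r|\le\Delta$. This $r'$ is the only solution of $\psi'(r')=s$, because $\psi'$ is nondecreasing and is strictly increasing near $r'$. Since $sr\ge a$, the second summand gives $\norm{u-u'}^2\le2\theta$. Thus the halfspace determines a point $r'u'$ of the cell, and it cannot serve any other cell.
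\end{proof}

\section{Convex Vector Optimization}\label{sect:cvop}

\subsection{Problem Setting and Solution Concepts}\label{subsect:setting}

Let $C\subseteq\R^q$ be a closed, convex, pointed and solid cone. Let $\cX\subseteq\R^n$ be nonempty and convex, and let $f:\cX\to\R^q$ be $C$-convex. We consider the problem
\begin{equation}\label{P}
\text{minimize }f(x)\text{ with respect to }\le_C\text{ subject to }x\in\cX.\tag{P}
\end{equation}
Its upper image $\cP:=\cl(f(\cX)+C)$ is closed and convex. We fix any $x^0\in\cX$ and translate the objective so that $f(x^0)=0$. A \emph{$\tau$-approximation of \eqref{P}} is a $\tau$-approximation of $\cP$. A constant profile $\tau\equiv\epsilon$ gives the Hausdorff approximations studied in~\cite{Ulus}.

To \emph{solve the scalarization}
\begin{equation}\label{Sw}
\min\{w^Ty+\norm y\mid y\in\cP\}\tag{S$_w$}
\end{equation}
means to obtain an answer at $w$ for $A=\cP$. We measure the work of a method by the number of scalarizations it solves.

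\begin{remark}
Suppose that $f(\cX)+C$ is closed. Then \eqref{Sw} is a convex program in $(x,y)$ with the constraints $x\in\cX$ and $f(x)\le_Cy$. All weights below have norm at least $2$, so a point answer has $v^w\in C^+\setminus\{0\}$. Any $x^w\in\cX$ with $f(x^w)\le_Cy^w$ minimizes $(v^w)^Tf$ over $\cX$ and is therefore a weak minimizer. Let $\bar\cX$ consist of $x^0$ and these points $x^w$. Then
$$\cP^\inn\subseteq\conv f(\bar\cX)+\cone\{d^w\}+C\subseteq\cP,$$
so the results below yield finite solutions of the kind used in~\cite{LRU,Wagner}.
\end{remark}

The upper bounds use only that $\cP$ is closed and convex. For the lower bounds, note that $C^+$ is solid. Taking the last coordinate axis through an interior point of $C^+$, we get orthonormal coordinates and $\lambda\in(0,1]$ with
$$C\subseteq\{(\xi,y_q)\mid y_q\ge2\lambda\norm\xi\}.$$
For instance, $\lambda=1/2$ works for the second-order cone and $\lambda=1/(2\sqrt q)$ for $\R^q_+$. We fix such a $\lambda$ and keep $\gamma=6144/\lambda$. As $\lambda\psi(\norm\cdot)$ is $2\lambda$-Lipschitz, $A_\beta+C=A_\beta$. Hence every $A_\beta$ is the upper image of a problem \eqref{P} with ordering cone $C$: take $\cX=A_\beta$, $f(x)=x$ and $x^0=0$.

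\subsection{Relative Error}

For $\epsilon\in(0,1]$, let $Z_e$ be the nets of Lemma~\ref{lem:nets}(b) with $\delta=\epsilon$, and define
$$W_\epsilon:=\big\{z-te\ \big|\ e\in E,\ z\in Z_e,\ t\in[-8,8]\cap\tfrac\epsilon{16}\Z\big\}.$$
This set depends only on $q$ and $\epsilon$.

\begin{theorem}\label{thm:relative}
\begin{enumerate}[(a)]
\item Let $\epsilon\in(0,1]$. Then $|W_\epsilon|\le(\kappa/\epsilon)^{q/2}$ for an absolute constant $\kappa$. For every problem \eqref{P}, the polyhedra generated by answers at the weights in $W_\epsilon$ satisfy
$$\dist(y,\cP^\inn)\le\epsilon\norm y\qquad\text{for all }y\in\cP^\out.$$
\item Let $0<\epsilon\le1/\gamma$ and $\tau(r)=\epsilon(1+r)$. There is a problem with ordering cone $C$ for which every $\tau$-approximation needs at least $\frac13(\gamma\epsilon)^{-q/2}$ generating points, and at least that many halfspaces.
\end{enumerate}
\end{theorem}
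\begin{proof}
(a) By Lemma~\ref{lem:nets},
$$|W_\epsilon|\le21^q\cdot2(q-1)(53/\sqrt\epsilon)^{q-2}\cdot257/\epsilon,$$
which gives the first claim. Suppose that $y\in\cP^\out$ has $\dist(y,\cP^\inn)>\epsilon\norm y$. Then $y\ne0$. Apply Lemma~\ref{lem:key} with $B=\cP^\inn$ and $\delta=\epsilon$. The interval $J$ contains a multiple of $\epsilon/16$, so some $w\in W_\epsilon$ satisfies \eqref{eq:gap} and~\eqref{eq:nodir}. A direction answer at $w$ would lie in $\recc\cP^\inn$, contrary to~\eqref{eq:nodir}. A point answer would satisfy $\varphi_w(y^w)>\varphi_w(y)$ by~\eqref{eq:gap}, contrary to \eqref{eq:cert} and $y\in H^w$.

(b) Let $M=\lfloor1/(\gamma\epsilon)\rfloor\ge1/(2\gamma\epsilon)$ and $K=\{1,\dots,M\}$. Put $\delta_k=\epsilon$ and $\beta_k=1/M$ for $k\in K$, and $\beta_k=0$ otherwise. Proposition~\ref{prop:lower} applies with $N=\frac12(\gamma\epsilon)^{-(q-1)/2}\sqrt M\ge\frac13(\gamma\epsilon)^{-q/2}$.
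\end{proof}

The profile in (b) is more generous than the one in (a), so the worst-case order is $\epsilon^{-q/2}$ for both. By Proposition~\ref{prop:lower}(a), the lower bound on the number of points persists if the exact cone $\recc\cP$ may be added to the inner approximation free of charge. No other scalarization that returns one point per call, and no adaptive choice of parameters, can therefore produce inner approximations with a better exponent.

\begin{remark}
Part (a) has three useful complements.
\begin{enumerate}[(i)]
\item \emph{Recession cone.} We have $\recc\cP^\inn\subseteq\recc\cP\subseteq\recc\cP^\out$. Letting $y$ tend to infinity along a ray shows that $\dist(d,\recc\cP^\inn)\le\epsilon\norm d$ for all $d\in\recc\cP^\out$.
\item \emph{Inexact solutions.} A relative duality gap of $\epsilon/20$ is harmless. Suppose a point answer consists of $y^w\in\cP$ and $H^w=\{y\mid(v^w)^Ty\ge\mu\}\supseteq\cP$, where $\norm{v^w-w}\le1$ and $\varphi_w(y^w)\le(1-\epsilon/20)\mu$. Since $\norm w<9$, every $y\in H^w$ satisfies
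$$\varphi_w(y^w)\le(1-\epsilon/20)\varphi_w(y)\le\varphi_w(y)+\tfrac25\epsilon\norm y.$$
This still contradicts~\eqref{eq:gap}.
\item \emph{Infeasible reference points.} Let $p\notin\cP$ and let $y^0$ be its projection onto $\cP$. Apply the construction to $\cP-y^0$, translate back, and add the halfspace $(y^0-p)^T(y-y^0)\ge0$. On this halfspace $\norm{y-y^0}\le\norm{y-p}$, so the error is at most $\epsilon\norm{y-p}$.
\end{enumerate}
\end{remark}

\subsection{Arbitrary Tolerance Profiles}

Let $\tau$ be a tolerance profile. We sort the scales $2^k$ by the relative accuracy that $\tau$ demands there. For $j\ge1$, put
$$K_j:=\Big\{k\in\Z\ \Big|\ 2^{-j}\le\frac{\tau(2^k)}{2^{k+1}}<2^{1-j}\Big\},\qquad m_j:=\min\{|K_j|,2^j\},\qquad T_j:=2^{j(q-1)}m_j,$$
and define
\begin{equation}\label{eq:Lambda}
\Lambda(\tau):=\Big(\sum_{j\ge1}T_j\Big)^{1/2}=\Big(\sum_{j\ge1}2^{j(q-1)}\min\{|K_j|,2^j\}\Big)^{1/2}.
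\end{equation}
Note that $T_j\le2^{jq}$. Thus $\Lambda(\tau)$ is finite exactly when only finitely many $K_j$ are nonempty. By monotonicity of $\tau$, this is equivalent to $\inf_{r>0}\tau(r)/r>0$.

\begin{theorem}\label{thm:general}
Let $\tau$ be a tolerance profile and $\Lambda=\Lambda(\tau)$.
\begin{enumerate}[(a)]
\item If $\Lambda<\infty$, then Algorithm~\ref{alg} below returns a $\tau$-approximation of every problem \eqref{P}. The expected number of scalarizations is at most $c_q\Lambda$, where $c_q$ depends only on $q$. In particular, \eqref{P} has a $\tau$-approximation of size at most $c_q\Lambda$.
\item If $\Lambda<\infty$, then there is a problem with ordering cone $C$ for which every $\tau$-approximation needs at least $\lfloor\gamma^{-(q+1)/2}\Lambda/12\rfloor$ generating points, and at least that many halfspaces.
\item If $\Lambda=\infty$, then there is a problem with ordering cone $C$ that has no $\tau$-approximation.
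\end{enumerate}
\end{theorem}

\begin{ex}
Counting the sets $K_j$ gives the following orders as $\epsilon\to0$, with constants depending on $q$ and $\alpha$ only.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
$\tau(r)$&order of $\Lambda(\tau)$\\\hline
$\epsilon(1+r)^\alpha$, \ $0\le\alpha<1$&$\infty$\\
$\epsilon r$ \ or \ $\epsilon(1+r)$&$\epsilon^{-q/2}$\\
$\epsilon(1+r)\log^\alpha(2+r)$, \ $0<\alpha<\frac1{q-1}$&$\epsilon^{-q/(2+2\alpha)}$\\
$\epsilon(1+r)^\alpha$, \ $\alpha>1$&$\epsilon^{-(q-1)/2}$\\
$\epsilon\max\{1,r\}$ for $r\le R$, and $\infty$ for $r>R$, \ $R\ge2$&$\epsilon^{-(q-1)/2}\sqrt{\min\{\log R,1/\epsilon\}}$
\end{tabular}
\end{center}
The first row with $\alpha=0$ is the intractability observed in~\cite{Ulus}, and the last row with $R=2$ is the classical order of~\cite{BI,Dudley}. Treating each scale separately would give a factor $\log R$ in the last row. The true factor is its square root, and it stops growing once $\log R$ reaches $1/\epsilon$.
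\end{ex}

The algorithm works on lines $w(t)=z-te$ with $e\in E$ and $z\in S_e$. To an answer at $w=w(t)$ we assign the \emph{slope}
$$\sigma(t):=\begin{cases}e^Ty^w&\text{for a point answer,}\\+\infty&\text{for a direction answer with }e^Td^w\ge0,\\-\infty&\text{for a direction answer with }e^Td^w<0.\end{cases}$$
The function $g(t):=\inf_{y\in\cP}\varphi_{w(t)}(y)$ is concave, and a point answer at $t$ provides its supergradient $-\sigma(t)$. Put $R_k:=[2^{k-1},2^{k+1}]$.

\begin{algo}\label{alg}
For each $j$ with $K_j\ne\emptyset$ and each $e\in E$, let $\delta=2^{-j}$. Take the net of Lemma~\ref{lem:nets}(b) and apply a uniformly random orthogonal transformation of $e^\perp$ to it. For each point $z$ of the resulting net, process the line $w(t)=z-te$ as follows.
\begin{enumerate}
\item Obtain answers at $t=-8$ and $t=8$.
\item If the slopes obtained on this line are not nondecreasing in $t$, \emph{abandon} the line.
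\item Look for consecutive answered parameters $t_1<t_2$ with $h:=t_2-t_1\ge\delta/16$ and $\sigma(t_1)<\sigma(t_2)$ such that, for some $k\in K_j$,
\begin{equation}\label{eq:split}
[\sigma(t_1),\sigma(t_2)]\cap R_k\ne\emptyset\qquad\text{and}\qquad h\,(\sigma(t_2)-\sigma(t_1))\ge\delta2^{k-1}.
\end{equation}
If there are such parameters, \emph{split} $[t_1,t_2]$ by obtaining an answer at its midpoint, and return to Step~2. Otherwise the line is finished.
\end{enumerate}
Return the polyhedra $\cP^\inn$ and $\cP^\out$ generated by all answers, including those on abandoned lines.
\end{algo}

For $\Lambda(\tau)<\infty$ the algorithm terminates, since there are finitely many lines and short intervals are never split.

\begin{lemma}\label{lem:correct}
If $\Lambda(\tau)<\infty$, then the output is a $\tau$-approximation for every outcome of the random choices.
\end{lemma}
\begin{proof}
We first show that on an abandoned line, for every $t\in\R$, some direction answer $d$ found on the line satisfies $\varphi_{w(t)}(d)\le0$. We use the identity
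\begin{equation}\label{eq:shift}
\varphi_{w(t)}(a)=\varphi_{w(t')}(a)-(t-t')e^Ta\qquad(a\in\R^q).
\end{equation}
We also use that a point answer at $w$ forces $\varphi_w\ge0$ on $\recc\cP$, because $\varphi_w$ is positively homogeneous and bounded below on $\cP\supseteq\recc\cP$.

Let $t_1<t_2$ be answered parameters with $\sigma(t_1)>\sigma(t_2)$. By concavity of $g$, the answers are not both point answers. A point answer at $t_1$ and a direction $d$ at $t_2$ with $e^Td<0$ would give $\varphi_{w(t_1)}(d)<0$, which is impossible. So the answer at $t_1$ is a direction $d$ with $e^Td\ge0$, and $\varphi_{w(t)}(d)\le0$ for all $t\ge t_1$. If the answer at $t_2$ is a point answer, then \eqref{eq:shift} forces $e^Td=0$, and $d$ works for all $t$. Otherwise it is a direction $d'$ with $e^Td'<0$, which works for all $t\le t_2$. This proves the claim.

Now suppose that $y\in\cP^\out\setminus\{0\}$ has $\dist(y,\cP^\inn)>\tau(\norm y)$, and let $2^k\le\norm y<2^{k+1}$. Since $0\in\cP^\inn$, we have $\tau(2^k)<2^{k+1}$. Hence $k\in K_j$ for some $j$. With $\delta=2^{-j}$ we get
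$$\dist(y,\cP^\inn)>\tau(2^k)\ge\delta2^{k+1}>\delta\norm y.$$
Lemma~\ref{lem:key}, with $B=\cP^\inn$ and the nets used for this $j$, yields a processed line and an interval $J$. Moreover, $\sigma^*:=e^Ty\in R_k$. By \eqref{eq:nodir} and the claim, the line was not abandoned. As in the proof of Theorem~\ref{thm:relative}(a), no parameter in $J$ was answered. So $J$ lies strictly between consecutive answered parameters $t_1<t_2$, and $t_2-t_1\ge\delta/16$.

Fix $t\in J$. We show that
\begin{equation}\label{eq:slopes}
(t-t_i)(\sigma^*-\sigma(t_i))\ge\delta2^{k-1}\qquad(i=1,2).
\end{equation}
If the answer at $t_i$ has the point $y^i$, then \eqref{eq:gap} and \eqref{eq:cert} give
$$\varphi_{w(t)}(y^i)-\varphi_{w(t)}(y)\ge\delta2^{k-1},\qquad\varphi_{w(t_i)}(y)-\varphi_{w(t_i)}(y^i)\ge0.$$
By \eqref{eq:shift}, their sum is~\eqref{eq:slopes}. If the answer is a direction $d$, then $\varphi_{w(t)}(d)>0\ge\varphi_{w(t_i)}(d)$ by~\eqref{eq:nodir}. So $(t-t_i)e^Td<0$, and the left side of \eqref{eq:slopes} is $+\infty$.

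By \eqref{eq:slopes}, $\sigma(t_1)<\sigma^*<\sigma(t_2)$ and \eqref{eq:split} holds. Thus $[t_1,t_2]$ would have been split, a contradiction.
\end{proof}

To count the scalarizations, we record how much of a line belongs to each scale. Let $V_k(e,z)$ be the Lebesgue measure of the set of $t\in(-8,8)$ such that $g$ is finite near $t$, differentiable at $t$, and $-g'(t)\in R_k$. This is a measurable function of $z$, as $g$ is upper semicontinuous in $(z,t)$. Let $\bar V_k$ be the sum over $e\in E$ of the mean of $V_k(e,\cdot)$ on $S_e$. A number lies in at most three of the sets $R_k$, so
\begin{equation}\label{eq:budget}
\sum_{k\in\Z}\bar V_k\le48|E|.
\end{equation}
This bound is shared by all scales and does not depend on the problem.

\begin{lemma}\label{lem:count}
If $\Lambda=\Lambda(\tau)<\infty$, then the expected number of scalarizations is $\lesssim\Lambda$.
\end{lemma}
\begin{proof}
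Consider a line processed for the index $j$, and write $\delta=2^{-j}$ and $V_k=V_k(e,z)$. The number of answers on it is two plus the number of split intervals. The lengths $h$ of these intervals are powers of two with $h\ge\delta/16$. Split intervals of the same length $h$ have disjoint interiors, so there are at most $16/h$ of them. Call $[\sigma(t_1),\sigma(t_2)]$ the \emph{range} of a split interval $[t_1,t_2]$. By Steps~2 and~3, the ranges of split intervals of the same length are nondegenerate and have disjoint interiors.

Call a split interval \emph{regular for $k\in K_j$} if \eqref{eq:split} holds for $k$ and its range lies in $R_k$. Both of its endpoints then have point answers, so $-g'\in R_k$ almost everywhere on it. Also, its range has length at least $\delta2^{k-1}/h$, while $R_k$ has length $3\cdot2^{k-1}$. Summing two geometric series, we find that the number of intervals regular for $k$ is at most
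\begin{equation}\label{eq:regular}
\sum_h\min\Big\{\frac{V_k}h,\frac{3h}\delta\Big\}\le7\sqrt{V_k/\delta}.
\end{equation}
Call the remaining split intervals \emph{irregular}. The range of such an interval meets some $R_k$ with $k\in K_j$ and extends beyond one of the two endpoints of $R_k$. So there are at most $2|K_j|$ irregular intervals of each length.

If $|K_j|\ge2^j$, then $m_j=2^j$, and the total number of split intervals is at most $\sum_h16/h\le512\cdot2^j$. If $|K_j|<2^j$, then $m_j=|K_j|$, and the number of irregular intervals is at most
$$\sum_h\min\{16/h,2m_j\}\le\sum_h(16/h)^{1/4}(2m_j)^{3/4}\lesssim2^{j/4}m_j^{3/4}.$$
By \eqref{eq:regular} and the Cauchy--Schwarz inequality, the number of answers on the line is in both cases
$$\lesssim2^{j/4}m_j^{3/4}+\Big(2^jm_j\sum_{k\in K_j}V_k\Big)^{1/2}.$$

There are $\lesssim2^{j(q-2)/2}$ lines for the index $j$, and each $z$ is uniformly distributed on its sphere $S_e$. By Jensen's inequality, the expected total is
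$$\lesssim\sum_j2^{-jq/4}T_j^{3/4}+\sum_jT_j^{1/2}\Big(\sum_{k\in K_j}\bar V_k\Big)^{1/2}.$$
The sets $K_j$ are disjoint, so the second sum is $\lesssim\Lambda$ by the Cauchy--Schwarz inequality and~\eqref{eq:budget}. In the first sum, $T_j\le\min\{2^{jq},\Lambda^2\}$ shows that the $j$th term is at most $\min\{2^{jq/2},\Lambda^{3/2}2^{-jq/4}\}$. Using the first bound when $2^{jq/2}\le\Lambda$ and the second otherwise gives two geometric series, each $\lesssim\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part (a) follows from Lemmas~\ref{lem:correct} and~\ref{lem:count}. For (b) and (c) we use Proposition~\ref{prop:lower} with $\delta_k=2^{-j}$ for $k\in K_j$, so that $\tau(2^k)\le2^{k+2}\delta_k$. It remains to choose $K$ and $\beta$. We always put $\beta_k=0$ for $k\notin K$.

(b) We may assume $\Lambda>0$. Call $j$ \emph{large} if $2^{jq}\ge\gamma\Lambda^2$, and \emph{small} otherwise.

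Suppose first that $\sum_{j\text{ large}}T_j\ge\Lambda^2/2$. For each large $j$, put $m_j$ elements of $K_j$ into $K$ and give them $\beta_k=2^{j(q-1)}/\Lambda^2$. Then $\sum_k\beta_k\le1$ and $\beta_k\ge\gamma\delta_k$. We obtain
$$N=\tfrac12\gamma^{-(q-1)/2}\sum_{j\text{ large}}T_j/\Lambda\ge\tfrac14\gamma^{-(q-1)/2}\Lambda.$$

Otherwise, let $j$ maximize $T_j$ among the small indices. Then
$$\frac{\Lambda^2}2\le\sum_{i\text{ small}}T_i\le\sqrt{T_j}\sum_{i\text{ small}}2^{iq/2}\le2\Lambda\sqrt{\gamma T_j},$$
so $T_j\ge\Lambda^2/(16\gamma)$. If $2^j<\gamma$, this gives $\Lambda\le4\gamma^{(q+1)/2}$, and the asserted bound is zero. If $2^j\ge\gamma$, let $K$ consist of $M:=\min\{m_j,\lfloor2^j/\gamma\rfloor\}\ge m_j/(2\gamma)$ elements of $K_j$, and give them $\beta_k=1/M\ge\gamma\delta_k$. Then
$$N=\tfrac12\gamma^{-(q-1)/2}\sqrt{2^{j(q-1)}M}\ge\tfrac12\gamma^{-(q-1)/2}\sqrt{T_j/(2\gamma)}\ge\tfrac1{12}\gamma^{-(q+1)/2}\Lambda.$$

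(c) Infinitely many $K_j$ are nonempty. Put one element of each nonempty $K_j$ with $2^j\ge2\gamma$ into $K$, and give it $\beta_k=\gamma2^{-j}$. Then $\sum_k\beta_k\le1$. Each $k\in K$ contributes at least $1/2$ to $N$, so $N=\infty$.
\end{proof}

\subsection{Fixed Problems}

The hard problem in Theorem~\ref{thm:relative}(b) depends on $\epsilon$. A single problem can be almost as hard for all small $\epsilon$, but not if it is semialgebraic. By the Tarski--Seidenberg theorem, $\cP$ is semialgebraic whenever $f$, $\cX$ and $C$ are. This covers quadratic, second-order cone and semidefinite problems with a semialgebraic ordering cone.

We use the following result of Comte, Lion and Rolin \cite[Theorem~1]{CLR}. Let $(\Omega_r)$ be a semialgebraic family of sets of dimension at most $m$ and finite $m$-dimensional volume. Then this volume is a polynomial in finitely many globally subanalytic functions of $r$ and their logarithms.

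\begin{theorem}\label{thm:fixed}
Let $\tau_\epsilon(r)=\epsilon r$ for $\epsilon\in(0,1]$.
\begin{enumerate}[(a)]
\item If $\cP$ is semialgebraic, then the expected number of scalarizations solved by Algorithm~\ref{alg} for $\tau_\epsilon$ is $O(\epsilon^{-(q-1)/2})$, with a constant depending on $\cP$ and the reference point.
\item There are a problem with ordering cone $C$ and a constant $c>0$ such that, for all sufficiently small $\epsilon$, every $\tau_\epsilon$-approximation needs at least $c\,\epsilon^{-q/2}/\log^2(1/\epsilon)$ generating points, and at least that many halfspaces.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Here $K_j=\Z$ for a single $j$, and $\delta=2^{-j}>\epsilon/4$. We refine the count of irregular intervals of length $h$ in the proof of Lemma~\ref{lem:count}. Their ranges meet $(0,\infty)$, so at most two of these ranges are not contained in $(0,\infty)$.

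Consider any other irregular interval of length $h$. Its range contains a power of two, and $-g'$ lies in the range almost everywhere on the interval. Hence $h\le\sum V_k$, and therefore $1\le\sum\sqrt{V_k/h}$, where both sums run over those $k$ for which $R_k$ meets the range. A range that meets $R_k$ and contains a power of two contains one of the three powers of two in $R_k$. So each $k$ occurs for at most six such intervals. Thus there are at most $2+6\sum_k\sqrt{V_k/h}$ irregular intervals of length $h$.

Summing over $h$ and adding \eqref{eq:regular}, we see that a line needs $\lesssim\log(2/\delta)+\delta^{-1/2}\sum_k\sqrt{V_k}$ answers. The expected total is therefore
\begin{equation}\label{eq:instance}
\lesssim\epsilon^{-(q-1)/2}\Big(1+\sum_{k\in\Z}\bar V_k^{1/2}\Big).
\end{equation}

It remains to show that the series converges. Fix $e\in E$. For $r\ge1$, let $\Omega_r$ be the set of $(z,t)\in S_e\times(-8,8)$ such that the function $g$ of the line through $z$ is finite near $t$, differentiable at $t$, and $-g'(t)\in(0,1/r]\cup[r,\infty)$. This family is semialgebraic and decreasing, and its intersection is empty. So its $(q-1)$-dimensional volume $\omega(r)$ tends to $0$.

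A globally subanalytic function of one variable has a convergent Puiseux expansion at infinity. By the quoted result, $\omega(r)$ is therefore, for large $r$, a polynomial in $\log r$ whose coefficients are such expansions. Hence $\omega$ either vanishes eventually or is asymptotic to a multiple of $r^a\log^br$ with an integer $b\ge0$. In the second case, $\omega(r)\to0$ forces $a<0$. For $k\ne0$, the mean of $V_k(e,\cdot)$ is $\lesssim\omega(2^{|k|-1})$. So $\bar V_k$ decays geometrically in $|k|$, and \eqref{eq:instance} gives the claim.

(b) Let $\beta_k=1/(2k\log^2k)$ for $k\ge3$, with the natural logarithm, and $\beta_k=0$ otherwise. Then $\sum_k\beta_k\le1/(2\log2)<1$. Apply Proposition~\ref{prop:lower} with $\delta_k=\epsilon$ and $K=\{k\mid\beta_k\ge\gamma\epsilon\}$. For small $\epsilon$, the cardinality of $K$ is at least a constant times $1/(\epsilon\log^2(1/\epsilon))$. Each element contributes at least $\frac12(\gamma\epsilon)^{-(q-2)/2}$ to $N$.
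\end{proof}

\section{Concluding Remarks}\label{sect:concl}

The obstruction to polyhedral approximation found in~\cite{Ulus} persists for every tolerance profile with $\inf_r\tau(r)/r=0$ and disappears for all others. For the latter, formula~\eqref{eq:Lambda} gives the worst-case size up to constants. Relative error is therefore, up to a constant factor, the strongest guarantee of this form that all CVOPs admit.

The results also apply to convex functions on the whole space. Let $F:\R^m\to\R$ be convex and $1$-Lipschitz with $F(0)=0$, and let $\epsilon\le1/3$. The construction of Theorem~\ref{thm:relative}(a), applied to $\epi F$, gives an outer approximation $\epi L$, where $L\le F$ is a maximum of at most $(\kappa/\epsilon)^{(m+1)/2}$ affine functions. The error bound at $(\xi,L(\xi))$ shows that $D=F(\xi)-L(\xi)$ satisfies $D\le\sqrt2\,\epsilon(\sqrt2\norm\xi+D)$. Hence
$$0\le F(\xi)-L(\xi)\le4\epsilon\norm\xi\qquad\text{for all }\xi\in\R^m.$$
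Proposition~\ref{prop:lower}(b), with $\lambda=1/2$ and $I=A_\beta$, shows that the exponent $(m+1)/2$ is optimal.

Our bounds count scalarizations and do not address the cost of solving them, and the numerical constants have not been optimized. Randomness enters Algorithm~\ref{alg} only to average the quantities $V_k$ over the lines. We leave open whether a deterministic method attains the order $\Lambda(\tau)$ for every profile, as the fixed list $W_\epsilon$ does for relative error.

\end{document}
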